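\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\CN}{C_N(d)}
\newcommand{\db}{\bar d}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\mw}{\mathrm{mw}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Generic Minimality of the Orbit Reduction and the Smallest Optimal Probabilities\\
for Finite-Blocklength Binary Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When strands of \(N\) bits with known boundaries pass through a binary deletion channel with deletion
probability \(d<1\), the mutual information has a unique maximizer.
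Khodaiemehr and Feng showed that it is positive on every string and constant on the orbits of
complementation and reversal.
We sharpen both conclusions.
First, for every \(N\) and all \(d\) outside a finite set depending on \(N\), two strings have the same
optimal probability if and only if they lie in the same orbit.
For these \(d\), no partition with fewer classes attains the block capacity.
Moreover, a family of inputs given by rational functions of its parameters needs at least
\((1-o(1))2^{N-3}\) parameters to contain the maximizer for infinitely many \(d\).
Second, for every fixed \(0<d<1\), the smallest optimal probability is
\(\exp(-(1-d)^{-N+o(N)})\) as \(N\to\infty\), and \(2^{N-o(N)}\) strings have a probability of this size.
The first proof applies Ax's transcendence theorem to the optimality equations.
The second exhibits a cusp in the conditional output entropy that only outputs with very few
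deletions can balance.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{DNA} archive, a racetrack memory, and a framed packet link all handle data in short
units that the receiver can tell apart.
If each bit of such a strand is lost independently with probability \(d\), one strand is one use of a
memoryless channel with input alphabet \(\{0,1\}^N\).
Codes that span many strands are then limited by the block capacity
\begin{equation}
\label{eq:CN}
\CN=\max_{p}\I(X^N;Y).
\end{equation}
The ratio \(\CN/N\) also bounds the capacity of the unsegmented binary deletion channel from above, and
converges to it~\cite{Dobrushin,FD}.

Most work on~\eqref{eq:CN} is computational.
Fertonani and Duman~\cite{FD}, Rubinstein and Con~\cite{RC}, and Pinto and Ribeiro~\cite{PR} ran the
Blahut--Arimoto (BA) algorithm on variants with a fixed number of deletions, and~\cite{PR} uses
complementation and reversal to speed it up.
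Khodaiemehr and Feng~\cite{KF} studied the maximizer \(p^\star\) of~\eqref{eq:CN} itself.
They proved that for \(d<1\) it is unique, positive, and invariant under these two symmetries, so that
about \(2^{N-2}\) orbit weights suffice.
They also introduced the optimized run distribution (ORD), which has one weight per number of runs,
and showed that it is optimal for \(N\le3\).

These results raise two questions.
The first is whether the reduction, which is still exponential, can be continued.
A coarser reduction could come from coincidences among the optimal probabilities that no symmetry of
the channel explains, so listing the symmetries does not settle this.
The second is how large the positive probabilities are.
The proof of positivity in~\cite{KF} gives no bound, and the computations there produce masses below
\(10^{-300}\) already at \(N=10\), \(d=0.7\).

We answer the first question for every \(N\) and all but finitely many \(d\), and the second for every
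fixed \(0<d<1\) as \(N\to\infty\); see Table~\ref{tab:contrib}.
The first answer rests on theorems of Ax~\cite{Ax} and Wilkie~\cite{Wilkie}.
Transcendental numbers were used for a different purpose, in a study of the computability of optimal
inputs, by Boche, Schaefer, and Poor~\cite{BSP}.
The second answer uses high-order finite differences, a standard tool in lower bounds for polynomial
approximation, and a classical argument of Laguerre on real zeros.

\begin{table}[t]
\caption{Summary of contributions.}
\label{tab:contrib}
\centering
\scriptsize
\setlength{\tabcolsep}{2pt}
\begin{tabular}{@{}>{\raggedright}p{0.24\columnwidth}>{\raggedright}p{0.57\columnwidth}>{\raggedright\arraybackslash}p{0.14\columnwidth}@{}}
\toprule
Known~\cite{KF} & This paper & Where \\
\midrule
Same orbit implies same mass & The converse, for every \(N\) and all but finitely many \(d\) &
Thm.~\ref{thm:orbit}(a) \\
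About \(2^{N-2}\) weights suffice & A rational family that is optimal for infinitely many \(d\) has at least
\((1-o(1))2^{N-3}\) parameters & Thm.~\ref{thm:orbit}(b) \\
\(\min_xp^\star(x)>0\) & \(\min_xp^\star(x)=\exp(-(1-d)^{-N+o(N)})\) for fixed \(0<d<1\) &
Thm.~\ref{thm:mass} \\
\(p^\star\) is unique & An input \(p\) loses at least \((1-d)^ND(p\Vert p^\star)\), with the best constant &
Prop.~\ref{prop:stab} \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:block} sets up the optimality equations.
Section~\ref{sec:orbit} treats the orbit reduction and Section~\ref{sec:mass} the smallest
probabilities; these two sections are independent of each other.
Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:concl} concludes.

\section{Block Channel and Optimality Equations}
\label{sec:block}

Information is measured in nats, and \(\db=1-d\).
Let \(\binom xy\) be the number of embeddings of \(y\) as a subsequence of \(x\).
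The channel law is
\[
W_x(y)=\tbinom xy\,d^{N-|y|}\db^{\,|y|}.
\]
An input law \(p\) has output law \(q_p\) and mutual information \(\I(p)\).
Let \(G\) be the group of order four generated by complementation and reversal, \([x]\) the orbit of
\(x\), and \(K_N\) the number of orbits in \(\{0,1\}^N\).
A tilde denotes the reversal of a string or a vector.
We start from the following result.

\begin{theorem}[{\cite[Thm.~1 and Prop.~1(a)]{KF}}]
\label{thm:KF}
For \(0\le d<1\), the maximizer \(p^\star=p^\star_d\) of~\eqref{eq:CN} is unique, \(G\)-invariant, and
positive on every string.
\end{theorem}

Let \(q^\star\) be its output law.
Since \(p^\star\) is positive, the Kuhn--Tucker conditions~\cite[Thm.~4.5.1]{Gallager} are equalities:
\begin{equation}
\label{eq:kkt}
D(W_x\Vert q^\star)=\CN\qquad\text{for all }x\in\{0,1\}^N.
\end{equation}
They immediately give a quantitative form of uniqueness.

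\begin{proposition}[Stability]
\label{prop:stab}
For \(0\le d<1\) and every input law \(p\), we have \(\CN-\I(p)\ge\db^ND(p\Vert p^\star)\).
Equality holds for some \(p\ne p^\star\).
\end{proposition}

\begin{IEEEproof}
Averaging~\eqref{eq:kkt} over \(p\) gives \(\CN-\I(p)=D(q_p\Vert q^\star)\).
The output length has the same law under both inputs.
Hence each length contributes a nonnegative amount, and length \(N\) contributes
\(\db^ND(p\Vert p^\star)\).
Now let \(p(x)=p^\star(x)+\varepsilon(-1)^{x_1+\dots+x_N}\) with \(\varepsilon>0\) small.
Then \(p\) and \(p^\star\) have the same marginal on every proper subset of the positions, so the other
lengths contribute zero.
\end{IEEEproof}

To study the dependence on \(d\), put \(t=d/\db\) and \(P_x(t)=e^{\CN}p^\star(x)\).
For a vector \(P\) indexed by \(\{0,1\}^N\), let \(Q_y(P)=\sum_x\binom xyP_x\).
Then~\eqref{eq:kkt} becomes
\begin{equation}
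\label{eq:sys}
\sum_yt^{N-|y|}\tbinom xy\ln Q_y(P)=\sum_yt^{N-|y|}\tbinom xy\ln\tbinom xy .
\end{equation}
Write \(\psi(r)=r\ln r\), with \(\psi(0)=0\), and let \(f_\star(x)\) be the sum of \(\psi(r)\) over the run
lengths \(r\) of \(x\).
This statistic is familiar from small-\(d\) expansions of the capacity~\cite{KM}.

\begin{lemma}[Dependence on \(d\)]
\label{lem:analytic}
(a)~\(P(t)\) is real analytic on \([0,\infty)\), with \(P_x(0)=1\) and
\(P_x'(0)=f_\star(x)-N\ln(2N)\).
(b)~A real polynomial in the numbers \(p^\star_d(x)\) vanishes either for all \(d\in[0,1)\) or for
finitely many.
\end{lemma}

\begin{IEEEproof}
(a)~The Jacobian in \(P\) of the left side of~\eqref{eq:sys} has entries
\(\sum_yt^{N-|y|}\binom xy\binom{x'}y/Q_y(P)\).
For \(t\ge0\) and \(P>0\) it is positive definite, because the terms with \(|y|=N\) form the diagonal matrix
with entries \(1/P_x\).
So~\eqref{eq:sys} has only one positive solution, and the implicit function theorem shows that it is
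analytic, also at \(t=0\).
At \(t=0\) the system reads \(\ln P_x=0\).
For \(|y|=N-1\) we have \(Q_y(\one)=2N\), and the nonzero values of \(\binom xy\) are the run lengths of \(x\).
This gives the derivative.

(b)~Wilkie's theorem~\cite{Wilkie} implies that a subset of \(\mathbb R\) that is first-order definable
from real constants, \(+\), \(\times\), \(<\), and \(\exp\) is a finite union of points and intervals.
By~\eqref{eq:sys} and \(p^\star=P/\sum_xP_x\), the zero set in question is definable.
If it contains an interval, it is all of \([0,1)\) by~(a).
\end{IEEEproof}

\section{Generic Minimality of the Orbit Reduction}
\label{sec:orbit}

A \emph{rational family} with \(k\) parameters is a set of input laws whose probabilities are given by
fixed rational functions of \(k\) real variables.
Examples are ORD, Markov and hidden Markov inputs, and finite mixtures of these.

\begin{theorem}[Converse to the orbit reduction]
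\label{thm:orbit}
Let \(N\ge1\).

(a)~There is a finite set \(\mathcal E_N\) such that, for \(d\in(0,1)\setminus\mathcal E_N\),
\[
p^\star_d(x)=p^\star_d(x')\quad\Longleftrightarrow\quad[x]=[x'].
\]

(b)~If a rational family with \(k\) parameters contains \(p^\star_d\) for infinitely many \(d\in[0,1)\), then
\[
k+1\ \ge\ \frac14\left(2^{N-1}-\binom{N-1}{\lfloor(N-1)/2\rfloor}\right).
\]
\end{theorem}

By~(a) and uniqueness, if \(d\in(0,1)\setminus\mathcal E_N\) and an input that is constant on the classes of
a partition attains \(\CN\), then the partition has at least \(K_N\) classes.
For \(N\ge4\), the strings \(0^{N-1}1\) and \(0^{N-2}11\) have two runs each and lie in different orbits.
Hence ORD is strictly suboptimal for every \(N\ge4\) and all these \(d\).

For \(N\le3\), the function \(f_\star\) separates the orbits.
So~(a) follows from Lemma~\ref{lem:analytic}, and~(b) is trivial.
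For the rest of this section let \(N\ge4\) and \(n=N-1\).
We show that the vectors \(\ln P(t)\) generate a linear space that is closed under a nonlinear
operation, and then use that operation to separate the orbits.

\subsection{A closure property}

The \(N\) strings obtained by deleting one position of \(x\), counted with multiplicity, are the
\emph{children} of \(x\).
For a function \(g\) on \(\{0,1\}^n\), let \(Ug(x)\) be the sum of \(g\) over the children of \(x\).
Let \(\cT\) be the smallest subspace of \(\mathbb R^{\{0,1\}^N}\) that is defined by linear equations with
integer coefficients and contains \((\ln P_x(t))_x\) for all \(t\ge0\).
Its elements are \(G\)-invariant.
Put
\[
\cS=\{g:Ug\in\cT\},\qquad\cT^+=\cT+\mathbb R\one .
\]
For a prime \(\ell\), let \(\chi_\ell(x)\) be the sum of \(r\,\mathrm{ord}_\ell(r)\) over the run lengths
\(r\) of \(x\), where \(\mathrm{ord}_\ell(r)\) is the exponent of \(\ell\) in \(r\).

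We use Ax's theorem in the following form~\cite[(SP)]{Ax}.
If \(z_1,\dots,z_\nu\in t\,\mathbb C[[t]]\) are linearly independent over \(\mathbb Q\), then the field
\(\mathbb C(t,z_1,\dots,z_\nu,e^{z_1},\dots,e^{z_\nu})\) has transcendence degree at least \(\nu\) over
\(\mathbb C(t)\).

\begin{lemma}[Closure]
\label{lem:closure}
(a)~\(f_\star\) and every \(\chi_\ell\) belong to \(\cT^+\).
(b)~The field \(\mathbb C(P)\) generated by the functions \(P_x(t)\) has transcendence degree \(\dim\cT\)
over \(\mathbb C\).
(c)~For \(f,f'\in\cT^+\) and \(s\in\mathbb R\), the function
\begin{equation}
\label{eq:closure}
y\longmapsto\partial_s^2\ln Q_y\bigl(e^{f+sf'}\bigr),\qquad|y|=n,
\end{equation}
belongs to \(\cS\).
\end{lemma}

\begin{IEEEproof}
(a)~By Lemma~\ref{lem:analytic}(a), \(\cT\) contains
\[
f_\star-N\ln(2N)=\sum_\ell\bigl(\chi_\ell-N\,\mathrm{ord}_\ell(2N)\bigr)\ln\ell .
\]
The logarithms of the primes are linearly independent over \(\mathbb Q\).
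So each integer equation of \(\cT\) holds for each of the integer vectors in parentheses.

(b)~For every string \(y\) with \(|y|\le N\), let
\[
Z_y(f)=\ln\frac{Q_y(e^f)}{Q_y(\one)},\qquad z_y(t)=Z_y(\ln P(t)).
\]
The \(z_y\) are analytic and vanish at \(0\), and we identify them with their Taylor series.
Let \(\cV\) be the space of real vectors that satisfy all integer linear relations among the \(z_y\).
Put \(\nu=\dim\cV\), and choose a basis \(z_{y_1},\dots,z_{y_\nu}\) of the \(\mathbb Q\)-span of the \(z_y\).

Let \(A(t)\) be the matrix with entries \(t^{N-|y|}\binom xy\).
Then \(A(0)\) is the projection on the coordinates \(|y|=N\), where \(z_y=\ln P_y\).
Hence \(A(0)\cV=\cT\).
Let \(\mu\) be the rank over \(\mathbb C(t)\) of \(A(t)\) restricted to \(\cV\), and let \(\kappa\) be the
transcendence degree of \(\mathbb C(P)\).
Specializing \(t\) cannot increase the rank, and an integer relation among the \(\ln P_x\) is an algebraic
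relation among the \(P_x\).
Therefore \(\kappa\le\dim\cT\le\mu\).

By~\eqref{eq:sys}, the vector \(A(t)z(t)\) has polynomial entries.
So \(\mathbb C(t,z_{y_1},\dots,z_{y_\nu})\) has transcendence degree at most \(\nu-\mu\) over \(\mathbb C(t)\).
Each \(e^{z_y}\) is a linear form in \(P\).
Ax's theorem gives \(\nu\le\nu-\mu+\kappa\), and thus
\begin{equation}
\label{eq:rank}
\kappa=\dim\cT=\mu .
\end{equation}

(c)~Constants do not affect~\eqref{eq:closure}, so let \(f,f'\in\cT\).
Choose a \(\mathbb Q\)-basis \(\ln P_{x_1},\dots,\ln P_{x_\kappa}\) of the span of the \(\ln P_x\).
For a suitable integer \(j\ge1\), every \(P_x\) is a Laurent monomial in the functions
\(\zeta_i=P_{x_i}^{1/j}\).
By~\eqref{eq:rank}, the \(\zeta_i\) are algebraically independent.
An integer relation \(\sum_yc_yz_y=0\) says that \(\prod_y(Q_y(P)/Q_y(\one))^{c_y}=1\).
This is then an identity of rational functions of \(\zeta\), and it remains true when the \(\zeta_i\) are
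replaced by arbitrary positive numbers.
The resulting vectors \(P\) are exactly the exponentials of the elements of \(\cT\).
Hence \(Z(\cT)\subseteq\cV\).

It follows that \(v=\partial_s^2Z(f+sf')\) lies in \(\cV\).
Its coordinates with \(|y|=N\) vanish, because there \(Z_y(f+sf')\) is affine in \(s\).
If \(g\) denotes the function~\eqref{eq:closure}, we therefore have \(A(t)v=t\,Ug+O(t^2)\).
Choose \(v_1,\dots,v_\kappa\in\cV\) such that the \(A(0)v_i\) form a basis of \(\cT\).
By~\eqref{eq:rank}, the vectors \(A(t)v_1,\dots,A(t)v_\kappa,\,t^{-1}A(t)v\) are linearly dependent for
every \(t\ne0\).
They remain dependent in the limit \(t\to0\), and so \(Ug\in\cT\).
\end{IEEEproof}

We often use part~(c) together with the following observation.
For fixed \(c>0\), the functions
\begin{equation}
\label{eq:poles}
s\longmapsto\partial_s^2\ln(1+\rho e^{cs}),\qquad\rho>0,
\end{equation}
are linearly independent, since they are rational in \(e^{cs}\) with distinct poles.
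Suppose that \(\rho_y\ge0\) and that \(y\mapsto\partial_s^2\ln(1+\rho_ye^{cs})\) lies in \(\cS\) for all
\(s\).
Then \(\cS\) contains the indicator of \(\{y:\rho_y=\rho\}\) for every \(\rho>0\).

\subsection{Reconstruction up to symmetry}

Let \(\cD(x)\) be the multiset of the children of \(x\) obtained by deleting a one, each taken up to
reversal.
We need two elementary facts of the kind studied in~\cite{DS,ELST}.

\begin{lemma}[Reconstruction]
\label{lem:deck}
(a)~If \(x\) has at least three ones, then \(\cD(x)\) determines \(x\) up to reversal.
(b)~The value \(f_\star(x)\) and the multiset of the orbits of all children of \(x\) determine \([x]\).
\end{lemma}

\begin{IEEEproof}
For a real vector \(\sigma\), the two quantities
\begin{equation}
\label{eq:mom}
\sigma+\tilde\sigma,\qquad\sigma\sigma^{\mathsf T}+\tilde\sigma\tilde\sigma^{\mathsf T}
\end{equation}
determine \((\sigma-\tilde\sigma)(\sigma-\tilde\sigma)^{\mathsf T}\), and hence the pair
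\(\{\sigma,\tilde\sigma\}\).

(a)~Let \(x\) have \(w\ge3\) ones, of which \(\sigma_i\) are preceded by exactly \(i\) zeros.
Deleting a one gives the vector \(\sigma'=\sigma-e_i\) with multiplicity \(\sigma_i\), where \(e_i\) is a unit
vector.
The sum of these \(\sigma'\) is \((w-1)\sigma\), and the sum of the \(\sigma'\sigma'^{\mathsf T}\) is
\((w-2)\sigma\sigma^{\mathsf T}+\mathrm{diag}(\sigma)\).
So \(\cD(x)\) determines~\eqref{eq:mom}.

(b)~If \(f_\star(x)=0\), then \(x\) is alternating.
Otherwise the number \(r\) of runs of \(x\) is the largest number of runs of a child, and so it is known.

Suppose that \(r\le N-3\), and let the run lengths be \(1+\sigma_1,\dots,1+\sigma_r\).
The data determine \(\sum_{g\in G}\binom{gx}y\) for \(|y|=n\).
They determine it for shorter \(y\) as well, because
\(\sum_{|z|=n}\binom xz\binom zy=(N-|y|)\binom xy\).
If \(y\) has run lengths \(1+k_1,\dots,1+k_r\), this number is
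\[
\prod_i\binom{1+\sigma_i}{1+k_i}+\prod_i\binom{1+\tilde\sigma_i}{1+k_i}.
\]
The choices with \(\sum_ik_i=0,1,2\) give, in turn, \(\prod_i(1+\sigma_i)\) and the two
quantities~\eqref{eq:mom}.

Suppose that \(r\in\{N-2,N-1\}\), and call a run long if its length exceeds one.
Then \(x\) has one long run of length \(2\), one of length \(3\), or two of length \(2\), and \(f_\star(x)\)
tells which.
Let \(a\) runs precede the first long run and \(c\) runs follow the last.
The unordered pair \(\{a,c\}\) determines \([x]\).
The children with exactly \(r-1\) runs have the pairs \(\{a-1,c\}\), if \(a\ge1\), and \(\{a,c-1\}\), if
\(c\ge1\).
These children determine \(a+c\) and \(\min\{a,c\}\); the minimum is zero when there are fewer than two
of them.
\end{IEEEproof}

\subsection{Generating the orbit indicators}

For \(|y|=n\), the number \(Q_y(e^f)\) is the sum of \(e^{f(x)}\) over the \(2N\) ways of obtaining a string
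\(x\) by inserting a bit into \(y\).

\begin{lemma}[Constant strings]
\label{lem:seed}
The indicator of \([0^n]\) belongs to \(\cS\).
\end{lemma}

\begin{IEEEproof}
We apply Lemma~\ref{lem:closure}(c) with \(f=0\).
If \(n=4\), then \(f'=\chi_5\) is supported on \([0^5]\), and~\eqref{eq:closure} is a nonzero multiple of
the required indicator.
If \(n\in\{3,5,7\}\), then \(f'=\chi_n\) is \(n\) times the indicator of \([0^n1]\).
This orbit is reached by \(2\) insertions from \(0^n\), by \(n\) insertions from \(0^{n-1}1\), and from no
other orbit.
So~\eqref{eq:poles} applies.

Now let \(n=6\) or \(n\ge8\), and take \(f'=-f_\star\).
Call \(\epsilon>0\) an \emph{excess} of \(y\) if some insertion into \(y\) gives a value of \(f_\star\) that
exceeds the minimum over all insertions by \(\epsilon\).
Up to an affine function of \(s\), the function \(\ln Q_y(e^{-sf_\star})\) equals
\(\ln(1+\sum_\epsilon c_\epsilon e^{-\epsilon s})\), with \(c_\epsilon>0\) and the sum over the excesses of
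\(y\).
For large \(s\), expand it in the exponentials \(e^{-\gamma s}\), where \(\gamma\) runs through the discrete
set of sums of excesses, repetitions allowed.
Differentiate twice and extract leading terms one after another as \(s\to\infty\).
This shows that each coefficient, as a function of \(y\), lies in \(\cS\).
It therefore suffices to prove that the least excess \(\gamma\) of \(0^n\) is not a sum of one or more
excesses of a nonconstant \(y\).

An insertion lengthens a run, adds a new run at an end, or splits a run of length \(r\) into parts \(a\)
and \(r-a\).
The change in \(f_\star\) is, respectively, at least \(2\ln2\), zero, or \(\psi(a)+\psi(r-a)-\psi(r)\).
Put \(m_r=\max_{0\le a\le r}\{\psi(r)-\psi(a)-\psi(r-a)\}\), over integers \(a\).
Then \(m_r=r\ln2\) for even \(r\).
For odd \(r\) we have \((r-1/r)\ln2\le m_r\le r\ln2\), because the binary entropy at \(u\) is at least
\(4u(1-u)\ln2\).
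So \(m_r-m_{r-1}\ge\frac23\ln2>0.46\) for \(r\ge2\).

If the longest run of \(y\) has length \(r\), the least change is thus \(-m_r\), and every excess below
\(0.46\) comes from splitting a run of length \(r\).
For \(a\ge2\) define the decreasing sequence
\[
\gamma_a=\psi(a+1)-2\psi(a)+\psi(a-1)=\sum_{j\ge1}\frac{a^{1-2j}}{j(2j-1)} .
\]
It satisfies
\begin{equation}
\label{eq:gamma}
\frac1a<\gamma_a<\frac1a\Bigl(1+\frac1{6(a^2-1)}\Bigr).
\end{equation}
For \(r\le3\), splitting a longest run gives no excess.
For \(r=2a\ge4\), the least excess that it gives is \(\gamma_a\), and all others exceed \(2\gamma_a\).
For \(r=2a+1\ge5\), the least is \(\gamma_a+\gamma_{a+1}\).

If \(n=2k\) with \(k\ge3\), then \(\gamma=\gamma_k<0.46\), and every excess of a nonconstant \(y\) is larger.

If \(n=2k+1\) with \(k\ge4\), then \(\gamma=\gamma_k+\gamma_{k+1}<0.46\) by~\eqref{eq:gamma}.
Every excess of a nonconstant \(y\) is at least \(\gamma_k>\gamma/2\).
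So the only possible representation is \(\gamma=\gamma_a\) for some \(a\ge2\).
But~\eqref{eq:gamma} gives \(1/\gamma_a\in(a-\frac18,a)\) and \(1/\gamma\in(\frac n4-\frac18,\frac n4)\).
These intervals are disjoint because \(n\) is odd.
\end{IEEEproof}

The \emph{weight} of a string is its number of ones.
Let \(\mw(y)\) be the smaller of the numbers of zeros and ones in \(y\).
Call \(y\) \emph{balanced} if these numbers are equal.

\begin{lemma}[Unbalanced strings]
\label{lem:layers}
For every unbalanced \(y\in\{0,1\}^n\), the indicator of \([y]\) belongs to \(\cS\).
\end{lemma}

\begin{IEEEproof}
We use induction on \(w=\mw(y)\).
The case \(w=0\) is Lemma~\ref{lem:seed}.
Let \(1\le w<n/2\), and put \(f'=U\one_{\{\mw=w-1\}}\), which lies in \(\cT\) by the induction hypothesis.
Then \(f'=w\) on strings of weight \(w\), and \(f'=0\) on strings of weight between \(w+1\) and \(n-w\).

For \(y\) of weight \(w\) and \(f\in\cT^+\), define
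\[
\rho_y(f)=\frac{\sum_{j=1}^Ne^{f(x_j^0)}}{\sum_{j=1}^Ne^{f(x_j^1)}},
\]
where \(x_j^b\) is \(y\) with the bit \(b\) inserted at position \(j\).
The \(G\)-invariant function~\eqref{eq:closure} vanishes where \(\mw>w\), and it equals
\(\partial_s^2\ln(1+\rho_y(f)e^{ws})\) at weight \(w\).
Its part on \(\{\mw<w\}\) lies in \(\cS\) and can be subtracted.
By~\eqref{eq:poles}, \(\cS\) contains the indicator of each level set of \(y\mapsto\rho_y(f)\), extended by
complementation.

Each \(\rho_y\) is analytic on \(\cT^+\), so a single \(f\) separates any finite set of distinct such
functions.
It remains to show that the function \(\rho_y\) determines \(y\) up to reversal.

\emph{Case \(w=1\).}
Let \(y=0^a10^b\) with \(a\ge b\).
As \(s\to\infty\), \(s^{-1}\ln\rho_y(sf_\star)\) tends to \(\psi(a+1)-\psi(a)-\psi(2)\).
This is strictly increasing in \(a\).

For \(w\ge2\), take \(f=Ug\), where \(g\) is any \(G\)-invariant function supported on \(\{\mw=w-1\}\).
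The denominator of \(\rho_y(f)\) is then \(N\), and \(f(x_j^0)\) is the sum of \(g\) over \(\cD(x_j^0)\).
Exponentials of distinct linear forms are linearly independent.
Hence \(\rho_y\) determines the collection of the \(\cD(x_j^0)\).

\emph{Case \(w\ge3\).}
By Lemma~\ref{lem:deck}(a), we know the set of all strings obtained by inserting a zero into \(y\) or
\(\tilde y\).
Its lexicographically least element is a zero followed by \(\min\{y,\tilde y\}\).

\emph{Case \(w=2\).}
In a string with \(m\) zeros, give the coordinate \(i-m/2\) to a one that is preceded by \(i\) zeros.
Reversal changes the signs of the coordinates, and \(\cD\) records their two absolute values.
Inserting a zero adds \(\frac12\) to the coordinates on its right and subtracts \(\frac12\) from those on its
left.
Let \(\alpha,\beta\) be the absolute coordinates in \(y\).
Among the \(\cD(x_j^0)\), the pair with the largest sum is \(\{\alpha+\frac12,\beta+\frac12\}\).
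The sum \(\alpha+\beta-1\) occurs if and only if both coordinates of \(y\) are nonzero and have the same
sign.
This determines the coordinates up to a common sign.
\end{IEEEproof}

\subsection{Separation of the orbits}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:orbit}]
(a)~By Lemma~\ref{lem:analytic}(b), it suffices to show that \([x]=[x']\) whenever \(P_x(t)=P_{x'}(t)\) for
all \(t\).
In that case \(f(x)=f(x')\) for every \(f\in\cT^+\).
So \(f_\star(x)=f_\star(x')\), and by Lemma~\ref{lem:layers} the two strings have equally many children in
each unbalanced orbit.
They then have equally many balanced children.
If they have none, Lemma~\ref{lem:deck}(b) applies.

Otherwise \(N\) is odd, and after complementation both strings have weight \(n/2\).
Their unbalanced children are those obtained by deleting a one, so \(\cD(x)=\cD(x')\).
For \(N\ge7\), Lemma~\ref{lem:deck}(a) applies.

For \(N=5\), the only two orbits of weight \(2\) with the same \(f_\star\) are \([00101]\) and \([10010]\).
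The orbits of their children agree, except that one has \([0011]\) where the other has \([1001]\).
Let \(g\) be the function~\eqref{eq:closure} with \(f=0\), \(f'=\chi_3/3\), and \(s=0\).
It is the variance of the indicator that a uniformly chosen insertion yields a string with a run of
length three.
Thus \(g(0011)=0.6\cdot0.4\) and \(g(1001)=0.3\cdot0.7\), and \(Ug\in\cT\) separates the two orbits.

(b)~Any \(k+1\) coordinates of the family satisfy a nonzero real polynomial equation.
By Lemma~\ref{lem:analytic}(b), \(p^\star_d\) satisfies it for all \(d\).
Since \(P\) is a scalar multiple of \(p^\star\), Lemma~\ref{lem:closure}(b) gives \(\dim\cT\le k+1\).

The map \(U\) is injective.
Indeed, let \(y\) be the lexicographically least string with \(g(y)\ne0\).
Every child of \(0y\) other than \(y\) is smaller than \(y\), so \(Ug(0y)\ne0\).
By Lemma~\ref{lem:layers}, \(\dim\cT\) is therefore at least the number of unbalanced orbits in
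\(\{0,1\}^n\).
This is at least a quarter of the number of unbalanced strings.
\end{IEEEproof}

\section{The Smallest Optimal Probabilities}
\label{sec:mass}

In this section \(0<d<1\) is fixed, \(N\to\infty\), and all constants may depend on \(d\).

\begin{theorem}[Size of the smallest masses]
\label{thm:mass}
(a)~For every \(N\) and \(x\), we have \(p^\star(x)\ge\exp(-2N\db^{-N})\).

(b)~There is a constant \(c\) such that, for all large \(N\) and \(\eta=cN^{14/15}\ln N\), at least
\(2^{N-\eta}\) strings satisfy
\[
p^\star(x)\le\exp\bigl(-\db^{-N+\eta}\bigr).
\]
In particular,
\[
\lim_{N\to\infty}\frac1N\ln\ln\frac1{\min_xp^\star(x)}=\ln\frac1{1-d}.
\]
\end{theorem}

Put \(F(y)=-\ln q^\star(y)\ge0\).
Both \(\HH(W_x)\) and \(\CN\) are at most \(N\ln2\), so~\eqref{eq:kkt} gives
\begin{equation}
\label{eq:F}
\sum_yW_x(y)F(y)=\HH(W_x)+\CN\le2N .
\end{equation}
The term \(y=x\) is at least \(\db^N\ln(1/p^\star(x))\), because \(q^\star(x)=\db^Np^\star(x)\).
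This proves~(a).

For~(b) we average~\eqref{eq:F} over a one-parameter family of inputs.
Along this family the right side has a cusp.
We then show that outputs with many deletions cannot produce such a cusp on the left side.

\subsection{Nearly periodic inputs}

Let \(T=\lfloor N^{1/15}\rfloor\), and set
\[
b=T^2,\quad k=T^{10},\quad M=3T(k+1),\quad R=T^{13}.
\]
For \(0\le\tau\le\frac12\), consider the random string
\begin{equation}
\label{eq:X}
X=0^{R_0}\,1\,0^{b-\xi_1}\,1\,0^{b-\xi_2}\,1\cdots0^{b-\xi_M}\,1\,0^R\,V .
\end{equation}
The displayed ones are the \emph{markers} \(0,\dots,M\), and gap \(i\) lies between markers \(i-1\) and \(i\).
The \(k\) gaps \(i=3T,6T,\dots,3Tk\) are \emph{special}.
For them the \(\xi_i\) are independent Bernoulli\((\tau)\) variables, and all other \(\xi_i\) are zero.
Put \(J=\sum_i\xi_i\).

The length \(R_0\) is uniform on \(\{R+1,\dots,R+T^7\}\), independently of \(\xi\).
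Given these variables, \(V\) is a uniform binary string of length \(L+J\), where
\[
L=N-R_0-R-M(b+1)-1=N-O(T^{13}).
\]
Thus \(X\) has length \(N\), and it determines \(R_0\), \(\xi\), and \(V\).
Let \(Y\) be its channel output.

For a function \(\varphi\) of \(\tau\), write
\[
\nabla\varphi=\sum_{i=0}^{16}(-1)^i\binom{16}i\varphi(i\tau_0),\qquad\tau_0=T^{-7},
\]
for its sixteenth difference.

\begin{lemma}[Entropy cusp]
\label{lem:cusp}
The function \(h(\tau)=\HH(Y\mid X)\) satisfies \(\nabla h\le-2d\db\ln2+o(1)\).
\end{lemma}

\begin{IEEEproof}
Let \(S\subseteq\{0,\dots,M\}\) be the set of surviving markers.
It is independent of \(X\), and so
\begin{equation}
\label{eq:split}
h(\tau)=\HH(S)+\HH(Y\mid X,S)-\HH(S\mid X,Y).
\end{equation}
The first term does not depend on \(\tau\).
Call \(S\) \emph{regular} if no \(T\) consecutive markers are deleted.
This fails with probability at most \((M+1)d^T=e^{-\Omega(T)}\).

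\emph{Step 1: the second term contributes \(o(1)\) to \(\nabla h\).}
Irregular sets contribute \(O(Ne^{-\Omega(T)})\), so fix a regular \(S\).
Cutting \(Y\) at its first \(|S|\) ones splits it into pieces that are independent given \(X\) and \(S\).
Their entropies add.

The first and last pieces involve no special gap, and every other piece involves at most one.
The total entropy of all pieces but the last is therefore affine in \(\xi\).
Its mean is affine in \(\tau\), and \(\nabla\) annihilates it.

The last piece is the output of \(0^{R'}V\), where \(R'\) depends only on \(S\).
Let \(\theta(r)\) be its conditional entropy given \(V\) when \(|V|=r\).
Appending a known bit to an input raises the output entropy by an amount in \([0,\ln2]\), as one sees by
conditioning on whether that bit survives.
So \(0\le\theta(r+1)-\theta(r)\le\ln2\).

Since \(L\) is uniform on \(T^7\) consecutive integers, the second differences of \(j\mapsto\E\,\theta(L+j)\)
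telescope, and they are at most \(T^{-7}\) in absolute value.
As \(J\sim\Bin(k,\tau)\), the second derivative of \(\E\,\theta(L+J)\) in \(\tau\) is at most \(k^2T^{-7}\) in
absolute value.
The contribution to \(\nabla h\) is \(O(\tau_0^2k^2T^{-7})=O(1/T)\), uniformly in \(S\).

\emph{Step 2: at \(\tau=0\), \(\HH(S\mid X,Y)\ge2d\db\ln2-o(1)\).}
Pair each set \(S\) such that \(0\in S\) and \(M\notin S\) with its translate \(S+1\).
The pairs are disjoint, the two members of a pair are equally likely, and the total probability of the
pairs is \(2d\db\).

All gaps have length \(b\).
So the two members differ only in the numbers of input zeros before the first and after the last
surviving marker.
These numbers are at least \(R\) and change by \(b\).
Given \(X\), the two output laws are thus within total variation \(O(b/\sqrt R)=o(1)\).
Even if the pair is revealed, the entropy that remains is \(\ln2-o(1)\).

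\emph{Step 3: for \(\tau_0\le\tau\le16\tau_0\), \(\HH(S\mid X,Y)=o(1)\).}
Since \(S\) takes at most \(2^{M+1}\) values, by Fano's inequality it suffices to recover \(S\) from \((X,Y)\)
with error probability \(e^{-\Omega(T)}\).
We may assume that \(S\) is regular.

Consider two consecutive surviving markers whose indices differ by \(g\le T\).
The output run between them has length at most \(Tb\).
By Hoeffding's inequality, its length is within \(\db b/3\) of \(\db gb\) except with probability
\(e^{-\Omega(b/T)}=e^{-\Omega(T)}\).
The run after the last surviving marker is longer than \(Tb\) except with probability \(e^{-\Omega(T)}\).
By a union bound, \(Y\) reveals \(S\) up to translation with error probability \(e^{-\Omega(T)}\).
Among the translates in \(\{0,\dots,M\}\) whose minimum is below \(T\), choose one of maximum likelihood.

Let \(m\) be the number of shortened gaps whose two adjacent markers both survive.
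Then \(m\sim\Bin(k,\tau\db^2)\), so \(m\ge\db^2T^3/2\) except with probability \(e^{-\Omega(T)}\).
Given \(X\) and \(S\), the total length of the corresponding \(m\) output runs is \(\Bin(m(b-1),\db)\).
Under a translate \(S+a\) with \(0<|a|<T\), the same output runs come from gaps that are not special, and
their total length is \(\Bin(mb,\db)\).

A threshold halfway between the two means has both error probabilities at most
\(\exp(-\db^2m/(2b))=e^{-\Omega(T)}\).
The sum of these two errors bounds the sum over \(y\) of the smaller of the two likelihoods.
It therefore bounds the probability that \(S+a\) is at least as likely as \(S\).
A union bound over \(a\) completes Step~3.

Applying \(\nabla\) to~\eqref{eq:split} and using the three steps proves the lemma.
\end{IEEEproof}

\subsection{Outputs with many deletions}

Let \(\omega\) record \(R_0\), the set \(S\), the number of survivors in each displayed block of zeros
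in~\eqref{eq:X}, and the output of \(V\).
Then \(Y\) is a function of \(\omega\).
Write \(\pi_\tau\) for the law of \(\omega\), and \(\ell\) for the length of the output of \(V\).
Call \(\omega\) \emph{ordinary} if \(B:=L-\ell\ge N/T\).
The next bound is one-sided but pointwise, so it can be summed against \(F\) however large \(F\) is.

\begin{lemma}[Pointwise near-convexity]
\label{lem:convex}
There is an absolute constant \(c_1\) such that, for ordinary \(\omega\) and \(0\le\tau\le\frac12\),
\[
\partial_\tau^{16}\pi_\tau(\omega)\ \ge\ -c_1T^{96}\,\pi_\tau(\omega).
\]
\end{lemma}

\begin{IEEEproof}
If \(\pi_0(\omega)=0\), then \(\pi_\tau(\omega)=0\) for all \(\tau\), because \(\ell\le L\).
So assume that \(\pi_0(\omega)>0\).
Let the \(i\)th special gap have \(\ell_i\) survivors, and put \(u_i=1-\ell_i/b\in[0,1]\).
Shortening this gap multiplies the probability of \(\ell_i\) by \(u_i/d\).
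Lengthening \(V\) by \(j\) multiplies the probability of its output by \(d^ja_j\), where
\[
a_j=\binom{L+j}\ell\Big/\binom L\ell=\prod_{i=0}^{\ell-1}\Bigl(1+\frac j{L-i}\Bigr).
\]
With \(e_j\) now denoting the elementary symmetric polynomials, we obtain
\begin{equation}
\label{eq:ratio}
\frac{\pi_\tau(\omega)}{\pi_0(\omega)}=\sum_{j=0}^ka_je_j(u)\,\tau^j(1-\tau)^{k-j}.
\end{equation}

The polynomial \(\sum_je_j(u)z^j=\prod_i(1+u_iz)\) has only negative real zeros.
For \(c>0\), multiplying the \(j\)th coefficient of a polynomial \(\Pi\) by \(1+j/c\) gives \(\Pi+z\Pi'/c\).
This operation preserves that property, by Rolle's theorem applied to \(|z|^c\Pi(z)\) on \(z\le0\)
(Laguerre's argument).
Hence there are \(\lambda_1,\dots,\lambda_k\ge0\) with \(e_j(\lambda)=a_je_j(u)\) for all \(j\).
So~\eqref{eq:ratio} equals \(\prod_i(1+\tau(\lambda_i-1))\).

We have \(a_1=(L+1)/(B+1)\le T\) and \(a_2=a_1(L+2)/(B+2)\).
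Thus \(0\le a_1^2-a_2\le a_1^2/B\).
Since \(B\ge k\),
\[
\sum_i\lambda_i^2=a_2\sum_iu_i^2+(a_1^2-a_2)\Bigl(\sum_iu_i\Bigr)^2\le2kT^2 .
\]
Put \(v_i=(\lambda_i-1)/(1+\tau(\lambda_i-1))\).
The denominators are at least \(\frac12\), so \(\sum_iv_i^2\le12kT^2=12T^{12}=:\varsigma^2\).
Differentiating the product gives
\[
\partial_\tau^{16}\pi_\tau(\omega)=16!\,e_{16}(v)\,\pi_\tau(\omega).
\]

Let \(s_r=\sum_iv_i^r\), so that \(|s_r|\le\varsigma^r\) for \(r\ge2\).
By Newton's identities, \(16!\,e_{16}(v)\) equals \(s_1^{16}\) plus a fixed linear combination of the other
products of power sums of total degree \(16\).
For an absolute constant \(c_2\), it follows that
\[
16!\,e_{16}(v)\ \ge\ s_1^{16}-c_2\sum_{r=2}^{16}|s_1|^{16-r}\varsigma^r .
\]
The right side is \(\varsigma^{16}\) times a fixed monic polynomial in \(|s_1|/\varsigma\).
That polynomial is bounded below on \([0,\infty)\), which proves the lemma.
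\end{IEEEproof}

\subsection{From the cusp to small probabilities}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mass}(b)]
Write \(\E F(Y)=\Phi(\tau)+\Psi(\tau)\), where \(\Phi\) is the contribution of the ordinary \(\omega\) and
\(\Psi\) that of the others.
Both are nonnegative, and~\eqref{eq:F} gives \(\Phi+\Psi=h+\CN\le2N\).
Since \(F\ge0\), Lemma~\ref{lem:convex} gives \(\Phi^{(16)}\ge-2c_1NT^{96}\).
By the mean value theorem for differences,
\[
\nabla\Phi\ge-2c_1NT^{96}\tau_0^{16}=-2c_1NT^{-16}=-o(1).
\]
Lemma~\ref{lem:cusp} now yields \(\nabla\Psi\le-2d\db\ln2+o(1)\).
The negative coefficients of \(\nabla\) sum to \(-2^{15}\).
So for large \(N\) there is a \(\tau\) with \(\Psi(\tau)\ge c_3:=2^{-16}d\db\).
Fix this \(\tau\).

Put \(m=\lfloor2N/T\rfloor\).
If \(\omega\) is not ordinary and \(N\) is large, then \(|Y|\ge\ell>L-N/T\ge N-m\).
Define
\[
\Gamma(x)=\sum_{|y|\ge N-m}W_x(y)F(y)\in[0,2N].
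\]
Then \(\E\,\Gamma(X)\ge c_3\), and so \(\Gamma(X)\ge c_3/2\) with probability at least \(c_3/(4N)\).
Because \(V\) is uniform, each value of \(X\) has probability at most \(2^{-N+O(T^{13})}\).
Hence at least \(2^{N-O(T^{13})}\) strings satisfy \(\Gamma(x)\ge c_3/2\).

Let \(x\) be one of them.
The probability of at most \(m\) deletions is at most \(\binom Nm\db^{N-m}\).
For every subsequence \(y\) of \(x\) we have \(q^\star(y)\ge p^\star(x)\min\{d,\db\}^N\).
Consequently,
\[
\frac{c_3}2\le\binom Nm\db^{N-m}\Bigl(\ln\frac1{p^\star(x)}+O(N)\Bigr).
\]
Since \(m=O(N^{14/15})\) and \(\binom Nm\le N^m\), this proves~(b).
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:orbit} concerns exact optimality.
It is consistent with the numerical finding of~\cite{KF} that ORD and Markov inputs come within a few
percent of \(\CN\) at \(N=10\).
The proof does not locate the finite set \(\mathcal E_N\), so it does not decide whether a particular
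value of \(d\) is exceptional.
A factor of about two also remains between the bound in part~(b) and the \(K_N-1\) parameters of the orbit
family.

Theorem~\ref{thm:mass} shows that extremely small masses, like those observed in~\cite{KF}, occur at
every \(0<d<1\) once \(N\) is large.
It also limits how fast the BA algorithm can resolve them.
A BA step replaces \(p(x)\) by \(p(x)e^{D(W_x\Vert q_p)}\), which lies in \([p(x),1]\), and normalizes.
So one step reduces a probability by a factor of at most \(2^N\).
From the uniform input, at least \((1-d)^{-N+o(N)}\) steps are therefore needed before every probability is
within a constant factor of its limit.
This bound does not apply to the convergence of the rate.

The theorem is asymptotic, and its construction requires very long strands.
We have not optimized the exponent \(14/15\).
The \(2^{N-o(N)}\) strings that it provides may form a vanishing fraction of all strings, and we do not know
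whether a typical string has so small a probability.
Neither theorem gives a new numerical bound on the capacity of the unsegmented channel.

\section{Conclusion}
\label{sec:concl}

For every strand length and all but finitely many deletion probabilities, the level sets of the optimal
input are exactly the complement--reversal orbits.
A rational family that is optimal at infinitely many deletion probabilities needs a number of parameters
of order \(2^N\).
For fixed \(0<d<1\), the smallest optimal probability is \(\exp(-(1-d)^{-N+o(N)})\), so the lower bound
supplied by the deletion-free output has the correct exponent.

\begin{thebibliography}{12}

\bibitem{Dobrushin}
R.~L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,''
\emph{Probl. Inf. Transm.}, vol.~3, no.~4, pp.~11--26, 1967.

\bibitem{FD}
D.~Fertonani and T.~M. Duman, ``Novel bounds on the capacity of the binary deletion channel,''
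\emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, pp.~2753--2765, 2010.

\bibitem{RC}
I.~Rubinstein and R.~Con, ``Improved upper and lower bounds on the capacity of the binary deletion
channel,'' arXiv:2305.07156, 2023.

\bibitem{PR}
M.~Pinto and J.~Ribeiro, ``Improved capacity upper bounds for the deletion channel using a parallelized
Blahut--Arimoto algorithm,'' arXiv:2604.05867, 2026.

\bibitem{KF}
H.~Khodaiemehr and C.~Feng, ``Orbit reduction and learned run distributions for finite-blocklength
binary deletion channels,'' arXiv:2609.24889, 2026.

\bibitem{Ax}
J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp.~252--268, 1971.

\bibitem{Wilkie}
A.~J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by
restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9,
pp.~1051--1094, 1996.

\bibitem{BSP}
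H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``Algorithmic computability and approximability of
capacity-achieving input distributions,'' arXiv:2202.12617, 2022.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.

\bibitem{KM}
Y.~Kanoria and A.~Montanari, ``Optimal coding for the binary deletion channel with small deletion
probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, pp.~6192--6219, 2013.

\bibitem{DS}
M.~Dud\'{\i}k and L.~J. Schulman, ``Reconstruction from subsequences,''
\emph{J. Combin. Theory Ser. A}, vol.~103, pp.~337--348, 2003.

\bibitem{ELST}
P.~L. Erd\H{o}s, P.~Ligeti, P.~Sziklai, and D.~C. Torney, ``Subwords in reverse-complement order,''
\emph{Ann. Comb.}, vol.~10, pp.~415--430, 2006.

\end{thebibliography}

\end{document}
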